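\documentclass{amsart}
\usepackage{amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dom}{\mathcal{R}_X}
\newcommand{\pr}{\succcurlyeq}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Coalitional strategy-proofness in any dimension]{Coalitional strategy-proofness and regular unimodality in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A preference on a distributive lattice is unimodal if no outcome lying between two others is worse than both. Call it regular if it is continuous, has compact upper contour sets, and has no local maxima except global ones. It is shown that the domain of all regular unimodal preferences on $\R^m$, or on any sublattice defined by bounds on the coordinates and on their differences, admits an \emph{anonymous, Pareto efficient and coalitionally strategy-proof} social choice function, for every $m$ and every number of voters. That function uses more than the voters' tops. It selects the Condorcet winner of simple majority with lexicographic tie-breaking, which is proved to exist. Existence extends to every pairwise voting procedure that is consistent across disjoint electorates. On $\R^m$ with $m\geq2$, the Condorcet rules of the tie-free consistent procedures are, up to Pareto indifference, all the strategy-proof, non-bossy, efficient and neutral social choice functions. Finally, for an odd number $n\geq5$ of voters, a translation- and dilation-invariant domain of regular convex preferences with unique tops admits a coalitionally strategy-proof function that respects majorities if and only if its members are all unimodal in one linear coordinate system.
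\end{abstract}
\maketitle

\section{Introduction}

A committee that sets a tax schedule or a list of standards must fix several quantities at once. It must also rely on what its members say about their preferences, and those members can talk to each other before they vote. The decision procedure should therefore be \emph{coalitionally strategy-proof}: no group should be able to make all its members better off by misreporting. With one quantity and single peaked preferences the median voter rule has that property, and it is anonymous and efficient as well (Black (1948), Moulin (1980)). With several quantities the familiar results are negative. A majority winner typically fails to exist (Plott (1967)). Taking medians issue by issue deters individual manipulation (Border and Jordan (1983), Barber\`a, Gul and Stacchetti (1993)) but invites vote trading. If preferences are given by a strictly convex norm, unanimity and coalitional strategy-proofness imply dictatorship (Tang, Yu and Zhao (2020)).

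Savaglio and Vannucci (2014) propose a different extension of single peakedness to distributive lattices. They call a preference \emph{unimodal} if a compromise between any two outcomes is never worse than both of them. They show that the strategy-proof \emph{voting rules} on that domain, namely the strategy-proof social choice functions that only use the voters' tops, are the iterated medians of projections and constants. They also show that such rules need not be coalitionally strategy-proof, and they prove an impossibility theorem for anonymous coalitionally strategy-proof voting rules on lattices with two atoms, under weak sovereignty and neutrality conditions. Three questions remain:

$(i)$ \emph{can anonymity, efficiency and coalitional strategy-proofness be reconciled on a multidimensional unimodal domain if voters report more than their tops?}

$(ii)$ \emph{which distributions of voting power are then available?}

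$(iii)$ \emph{would some other notion of single peakedness do equally well?}

The present paper addresses those questions for sublattices of $\R^m$ defined by bounds on the coordinates and on their differences. Preferences are unimodal and \emph{regular}: they are continuous, their upper contour sets are compact, and all their local maxima are global. The results are as follows.

\begin{itemize}
\item The answer to $(i)$ is positive, in every dimension and for any number of voters. If majority ties are broken lexicographically, then at every profile one outcome beats all the others. Selecting it is anonymous, efficient and coalitionally strategy-proof (Corollary 1). No symmetry or alignment of the voters' tops is needed. The winner is in general \emph{not} the latticial median of the tops.

\item Simple majority may be replaced by any pairwise procedure that is \emph{consistent}, meaning essentially that two disjoint electorates which reach the same verdict also reach it jointly (Theorem 1). Conversely, on $\R^m$ with $m\geq 2$, every strategy-proof, non-bossy, efficient and neutral social choice function is, up to Pareto indifference, the Condorcet rule of a unique tie-free consistent procedure (Theorem 2). The consistent procedures include all weighted majorities and some procedures that admit no weights, but they exclude two-tier majority.

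\item Unimodality is necessary in the following sense. Take a domain of regular convex preferences with unique tops on $\R^m$ that is invariant under translations and dilations, and an odd number $n\geq5$ of voters. A coalitionally strategy-proof function that respects majorities exists on it only if all its members are unimodal in a common linear coordinate system (Theorem 3). No lattice structure is assumed in that result.
\end{itemize}

Section 2 describes the setting through examples. Section 3 gives the definitions and states the results. Section 4 works out a three-voter example, which shows the roles of regularity and of information beyond the tops. Section 5 discusses earlier work. The proofs are in the Appendix.

\section{Which unimodal preferences, and which lattices?}

Three assumptions describe the setting.

(1) An outcome assigns a real number to each of $m$ issues. Feasibility may impose bounds on those numbers and on their differences.

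(2) An outcome $z$ is a compromise between $x$ and $y$ if each $z_k$ lies between $x_k$ and $y_k$. No voter ranks such a $z$ below both $x$ and $y$.

(3) Preferences are continuous with compact upper contour sets, and a voter who is not fully satisfied can be made better off by an arbitrarily small change.

Claim 1 below shows that these are the preferences of voters who \emph{judge an outcome by its worst issue}. Each voter has her own loss function for each issue, and minimizes the largest of those losses. Voters may differ in their tops, in the importance they attach to the issues, and in how they compare excess with shortfall. For $m=1$ and unique tops, one obtains the usual continuous single peaked preferences.\medskip

\textbf{Example 1: Grades and standards.} The outcome set is a box, or $\R^m$ itself. A voter with top $a$ may have the loss $\max_k c_k|x_k-a_k|$, with her own weights $c_k>0$.\medskip

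\textbf{Example 2: Intervals, distributions and tax schedules.} Closed intervals are the points of $\{x\in\R^2:x_1\leq x_2\}$, and Hausdorff distance from an ideal interval is an admissible loss. Distribution functions on a finite ordered set are given by $0\leq x_1\leq\dots\leq x_m=1$, and Kolmogorov distance from an ideal distribution is admissible. The taxes due at incomes $w_1<\dots<w_m$, with marginal rates between zero and one, are given by $0\leq x_{k+1}-x_k\leq w_{k+1}-w_k$.\medskip

\textbf{Example 3: Lotteries on a finite distributive lattice.} Every finite distributive lattice is the lattice of order filters of a finite partially ordered set $P$. Write the filters as $0$-$1$ vectors. The vectors of marginal probabilities of lotteries then form the order polytope $\{x\in[0,1]^P: x_k\leq x_l\text{ if }k\leq l\}$ (Stanley (1986)). A unimodal preference on the finite lattice with unique top $a$ is represented by a loss $\max_k c_k|x_k-a_k|$ with all $c_k>0$, by the argument in the first paragraph of the proof of Claim 1. The same formula defines an admissible loss on the polytope. It evaluates a lottery by the largest expected loss across issues, so it is in general not an expected utility preference.

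\section{Model and results}

Let $N=\{1,\dots,n\}$ be the set of voters and $M=\{1,\dots,m\}$ the set of issues. An \textbf{outcome lattice} is a nonempty set $X\subseteq\R^m$ defined by finitely many (possibly no) inequalities of the forms
\[
x_k\leq c,\qquad x_k\geq c,\qquad x_k-x_l\leq c .
\]
Such a set is closed and convex, and it is a distributive lattice under the coordinatewise minimum $\wedge$ and maximum $\vee$. The outcomes \emph{between} $x$ and $y$ are those in $[x,y]=\{z\in X:x\wedge y\leq z\leq x\vee y\}$. Distances always refer to the norm $\|x\|=\max_k|x_k|$ unless otherwise stated. The indicator vector of a set $J$ is $1_J$, and $e_k=1_{\{k\}}$.

\begin{definition}
A total preorder $\pr$ on $X$ is \textbf{unimodal} if $z\in[x,y]$ implies $z\pr x$ or $z\pr y$. It is \textbf{regular} if it is continuous, its upper contour sets $\{x:x\pr z\}$ are compact, and every outcome that is a maximum of $\pr$ on one of its neighbourhoods in $X$ is a maximum on $X$. The set of regular unimodal preorders is denoted by $\Dom$.
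\end{definition}

Savaglio and Vannucci also require a unique maximum. Here a plateau of best outcomes is allowed. The existence results below remain valid on any subdomain, including that of preferences with unique tops, whereas Lemmas 3 and 4 and Theorem 2 do use plateaus.

A \emph{loss} for $\pr$ is a function $\ell$ such that $x\pr y$ if and only if $\ell(x)\leq\ell(y)$. A \emph{valley} is a continuous function $\R\to[0,\infty)$ that vanishes on a nonempty compact interval, is strictly decreasing to the left of that interval, and is strictly increasing to its right.

\begin{claim}
A total preorder on $X$ with compact upper contour sets belongs to $\Dom$ if and only if it has a loss $\ell(x)=\max_{k\in M}\ell_k(x_k)$ such that every $\ell_k$ is a valley and $\ell$ vanishes somewhere on $X$.
\end{claim}

For a profile $R=(\pr_i)_{i\in N}$ and outcomes $y,z$, the \textbf{vote} of $y$ against $z$ is the vector $u_R(y,z)\in\{-1,0,1\}^N$ whose $i$-th entry is $1$ if $y\succ_i z$, is $0$ if $y\sim_i z$, and is $-1$ if $z\succ_i y$. Two outcomes are \emph{Pareto indifferent} if their vote is $0$.

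\begin{definition}
Let $D$ be a set of total preorders on $X$. A social choice function $f:D^N\to X$ is:

(a) \textbf{coalitionally strategy-proof} if there are no profiles $R,R'$ and nonempty coalition $S$ such that $R'$ agrees with $R$ outside $S$ and $f(R')\succ_i f(R)$ for all $i\in S$; it is \textbf{strategy-proof} if this holds for one-member coalitions;

(b) \textbf{efficient} if no outcome is weakly preferred to $f(R)$ by all voters and strictly by some;

(c) \textbf{anonymous} if it is invariant under permutations of the voters;

(d) \textbf{majoritarian} if $f(R)=x$ whenever $x$ is the unique top of more than half of the voters;

(e) \textbf{non-bossy} if $f(R)=f(R')$ whenever $R$ and $R'$ differ only in the preference of one voter $i$, and both $f(R)\sim_i f(R')$ and $f(R)\sim'_i f(R')$.
\end{definition}

Condition (e) only forbids a voter to cause a change of outcome that is a matter of indifference to her according to \emph{both} her reports.

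\begin{definition}
A \textbf{procedure} is a map $\sigma:\{-1,0,1\}^N\to\{-1,0,1\}$ such that

(P1) $\sigma(-u)=-\sigma(u)$ for all $u$;

(P2) $\sigma(u)=1$ if $u\geq0$ and $u\neq0$.

\noindent It is \textbf{tie-free} if $\sigma(u)\neq0$ for all $u\neq0$. It is \textbf{consistent} if

(P3) $\sigma(u+v)=\max\{\sigma(u),\sigma(v)\}$ whenever $u,v$ have disjoint supports and $\sigma(u),\sigma(v)\geq0$.
\end{definition}

Condition (P3) is a two-alternative form of the consistency axiom of Smith (1973) and Young (1975), with indifferent voters treated as absent. Simple majority $\sigma(u)=\sgn\sum_i u_i$ is consistent. So is every weighted majority $\sigma(u)=\sgn\sum_i w_iu_i$ with positive weights.

\begin{definition}
Given $\sigma$ and $R$, an outcome $y$ \textbf{beats} a different outcome $z$ if $\sigma(u_R(y,z))=1$, or if $\sigma(u_R(y,z))=0$ and the first nonzero coordinate of $y-z$ is positive. A \textbf{Condorcet winner} is an outcome that beats every other outcome.
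\end{definition}

Of any two distinct outcomes exactly one beats the other, so there is at most one Condorcet winner. Its existence rests on two lemmas about small moves. A \emph{direction} is a nonzero vector $s\in\{-1,0,1\}^M$. It is \emph{winning at $z$} if $z+\varepsilon s$ belongs to $X$ and beats $z$ for all sufficiently small $\varepsilon>0$. The first lemma reduces pairwise contests to such moves.

\begin{lemma}
Let $\sigma$ be a consistent procedure and $R\in\Dom^N$.

(i) If $y$ beats $z$, then the direction $\sgn(y-z)$, taken coordinatewise, is winning at $z$.

(ii) The set of outcomes at which a given direction is winning is open in $X$.
\end{lemma}

The second lemma is the key step. If two winning moves pull some issues in opposite ways, then one of them still wins when those issues are left alone.

\begin{lemma}
Let $\sigma$ be a consistent procedure and $R\in\Dom^N$. Let $s,s'$ be winning at $z$, and suppose that $J=\{k:s_ks'_k=-1\}$ is nonempty. Let $p,p'$ be obtained from $s,s'$ by setting the entries in $J$ equal to zero. Then at least one of $p,p'$ is nonzero and winning at $z$.
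\end{lemma}

The third lemma concerns incentives. Call $f$ \textbf{pairwise monotonic} if, whenever $f(R)=z\neq y=f(R')$, some entry of $u_{R'}(y,z)$ exceeds the corresponding entry of $u_R(y,z)$.

\begin{lemma}
A function $f:\Dom^N\to X$ is strategy-proof and non-bossy if and only if it is pairwise monotonic. In that case it is coalitionally strategy-proof.
\end{lemma}

Thus individual and coalitional strategy-proofness are equivalent on $\Dom^N$ for non-bossy functions. The first main result shows that this class is a rich one.

\begin{theorem}
Let $X\subseteq\R^m$ be an outcome lattice and $\sigma$ a consistent procedure. Then every profile $R\in\Dom^N$ has a Condorcet winner $f_\sigma(R)$. The social choice function $f_\sigma:\Dom^N\to X$ is coalitionally strategy-proof, non-bossy and efficient.
\end{theorem}

\begin{corollary}
For every outcome lattice $X$ and every number of voters, there is an anonymous, efficient, majoritarian and coalitionally strategy-proof social choice function on $\Dom^N$.
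\end{corollary}

Fixing the reports of some voters preserves coalitional strategy-proofness for the others. Hence Theorem 1 also provides counterparts of Moulin's rules with phantom voters, in which each phantom has an entire preference.

We turn to the converse. On a line, the median voter argument applies to any committee in which exactly one of any two complementary coalitions wins. From dimension two onwards, consistency is unavoidable.

\begin{lemma}
Let $X=\R^m$ with $m\geq2$, and let $\sigma$ be a tie-free procedure. Suppose that for every $R\in\Dom^N$ there is an outcome $z$ with $\sigma(u_R(y,z))\leq0$ for all $y$. Then $\sigma$ is consistent.
\end{lemma}

A \emph{relabelling} of $\R^m$ is a map $\pi(x)=(\pi_1(x_1),\dots,\pi_m(x_m))$ in which each $\pi_k$ is an increasing or decreasing homeomorphism of $\R$. It preserves betweenness, so it carries each profile $R\in\Dom^N$ to a profile $\pi R\in\Dom^N$. Call $f$ \textbf{neutral} if $f(\pi R)$ and $\pi(f(R))$ are Pareto indifferent at $\pi R$, for all $R$ and $\pi$. The second main result is the following characterization.

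\begin{theorem}
Let $X=\R^m$ with $m\geq2$.

(i) If $\sigma$ is a tie-free consistent procedure, then $f_\sigma$ is strategy-proof, non-bossy, efficient and neutral.

(ii) If $f:\Dom^N\to X$ is strategy-proof, non-bossy, efficient and neutral, then there is exactly one tie-free consistent procedure $\sigma$ such that $f(R)$ and $f_\sigma(R)$ are Pareto indifferent at every profile $R$.
\end{theorem}

\begin{remark}
The tie-free consistent procedures include serial dictatorships, weighted majorities with generic weights, and simple majority with ties broken by a priority order of the voters. They also include procedures that have no weights. Kraft, Pratt and Seidenberg (1959) construct a linear order $>$ on the subsets of a five-element set, with $\varnothing$ least, such that $A>B$ if and only if $A\cup C>B\cup C$ for $C$ disjoint from $A\cup B$, and such that no additive measure represents $>$. Let a proposal win when its set of supporters ranks above its set of opponents. For pairwise disjoint sets, $A>B$ and $A'>B'$ give $A\cup A'>B\cup A'>B\cup B'$, so (P3) holds.
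\end{remark}

\begin{remark}
Iterated medians need not have a counterpart. Consider a majority of majorities in the districts $\{1,2,3\}$, $\{4,5,6\}$, $\{7,8,9\}$. Put $u=1_{\{4,5\}}-1_{\{3,6,9\}}$, $v=1_{\{1,2\}}-1_{\{7,8\}}$ and $v'=1_{\{1,7\}}-1_{\{2,8\}}$. Both votes $u\pm v$ carry two districts, and both votes $u\pm v'$ lose two. Suppose that a consistent $\sigma$ agreed with these verdicts. One of $\sigma(\pm v)$ is at most $0$, so (P1) and (P3) force $\sigma(u)=1$. The same reasoning with $v'$ forces $\sigma(u)=-1$, a contradiction.
\end{remark}

The last result takes no lattice structure as given. A \textbf{spatial domain} is a nonempty set $D$ of regular total preorders on $\R^m$, each with a unique top and with convex upper contour sets in the ordinary sense, that is invariant under all maps $x\mapsto a+\lambda x$ with $a\in\R^m$ and $\lambda>0$. Thus the admissible shapes of indifference surfaces depend neither on the origin nor on the unit of measurement.

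\begin{theorem}
Let $D$ be a spatial domain on $\R^m$ and let $n\geq5$ be odd. The following are equivalent:

(i) there is a majoritarian and coalitionally strategy-proof function $f:D^N\to\R^m$;

(ii) there is such a function that is also anonymous and efficient;

(iii) there is a basis of $\R^m$ in whose coordinates every member of $D$ is unimodal.
\end{theorem}

\begin{remark}
Five voters are needed. Let $D$ consist of the preferences on $\R^3$ given by the distance $\sum_k|x_k-a_k|$ from a top $a$. With three voters the coordinatewise median is majoritarian and strategy-proof. It lies on a shortest path between any two tops, so no two voters can both gain from a change. Hence (i) holds. But (iii) fails, because an octahedron is not a parallelepiped.
\end{remark}

\section{A simple example: three voters in the unit square and in the Boolean square}

Let $X=[0,1]^2$ and $\theta>0$. Let the losses of voters $1$, $2$ and $3$ be, respectively,
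\[
\max\{1-x_1,x_2\},\qquad \max\{x_1,1-x_2\},\qquad \max\{\theta x_1,x_2\}.
\]
The tops are $(1,0)$, $(0,1)$ and $(0,0)$. Their latticial median is $(0,0)$, and voters $1$ and $2$ both prefer $(\frac12,\frac12)$ to it. This is the vote trading that undermines the median rule.

Now let $f$ be any majoritarian and coalitionally strategy-proof function on $\Dom^N$. No two voters can both strictly prefer some outcome to the chosen one, since they could report it as their unique top. If $x_1+x_2\neq1$, voters $1$ and $2$ both prefer the orthogonal projection of $x$ onto the line $x_1+x_2=1$. Along that line their interests are opposed, and the best point for voter $3$ is
\[
z_\theta=\Bigl(\frac1{1+\theta},\frac\theta{1+\theta}\Bigr).
\]
Voter $3$ and one of the other two prefer $z_\theta$ to any other point of the line. Therefore $f$ selects $z_\theta$. That outcome varies with $\theta$ while the tops stay fixed, so $f$ cannot depend on the tops alone.

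The continuum of compromises matters as well. Consider the Boolean square $\{0,x,y,1\}$, where $x$ and $y$ are incomparable. For adjacent vertices $a,b$, write $ab$ for the unimodal preference that ranks $a$ first, $b$ second, and the other two outcomes jointly last. Suppose that $f$ is majoritarian and coalitionally strategy-proof for three voters with such preferences.

At $(x1,y1,0x)$, two voters prefer $1$ to $0$, and two prefer $x$ to both $1$ and $y$. So $f$ selects $x$. By strategy-proofness for voter $1$, it also selects $x$ at $(x0,y1,0x)$. At $(x0,y1,0y)$, two voters prefer $y$ to both $x$ and $1$, and two prefer $0$ to $y$. So $f$ selects $0$. But then voter $3$ obtains her top at $(x0,y1,0x)$ by reporting $0y$. Hence Corollary 1 has no analogue on the Boolean square, even for functions that use entire preferences.

\section{Related literature and concluding remarks}

Three conclusions have been reached.

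$(i)$ By Theorem 1 and Corollary 1, the existence of a majority winner and its immunity to coalitional manipulation extend from the line to regular unimodal preferences on outcome lattices of any dimension.

$(ii)$ By Theorem 2, on $\R^m$ the non-bossy, efficient and neutral strategy-proof functions are classified by finite objects, the tie-free consistent procedures. The classification is the same for all $m\geq2$.

$(iii)$ By Theorem 3, no other spatial domain supports a majoritarian coalitionally strategy-proof function for an odd number of at least five voters.

The notion of unimodality, and the question of coalitional strategy-proofness for it, come from Savaglio and Vannucci (2014). Their negative results and the present positive ones are compatible, since theirs concern rules that only use tops and their impossibility theorem assumes that the lattice has atoms. Section 4 illustrates both differences. The results also support their insistence on distinguishing unimodality from \emph{locally strict} unimodality, which only requires that moves towards the top be improvements. The two domains have the same strategy-proof voting rules, but they behave very differently here. Under the latter notion a Condorcet winner, when it exists, is the median of the tops (Buechel (2014)), and efficient strategy-proof rules are close to dictatorial beyond dimension two (Nehring and Puppe (2007)). Under that notion again, Yu (2026) shows that no tops-only rule for choosing an interval is anonymous, efficient and coalitionally strategy-proof. Corollary 1 applies to the same outcome space with regular unimodal preferences.

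For preferences given by a common norm, Bordes, Laffond and Le Breton (2011) and Tang, Yu and Zhao (2020) derive dictatorship from coalitional strategy-proofness and unanimity in the Euclidean and strictly convex cases. The latter authors note that generalized median voter schemes resist coalitions under the rectilinear norm in the plane, but not in higher dimensions. Majority winners under a common norm are studied by Wendell and Thorson (1974) and Durier (1989). In the present model there is no common metric, and ties have to be resolved without creating incentives to misreport.

Preferences determined by a worst component are known to ease incentive problems elsewhere: see Nicol\`o (2004) and Li and Xue (2013) for private goods. The closest result for public decisions is due to Brandt, Greger, Segal-Halevi and Suksompong (2024). They show that the Nash product rule for dividing a budget is coalitionally strategy-proof under Leontief utilities. In their model each top determines a single preference, and the rule is proportional rather than majoritarian.

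Several ingredients of the proofs have antecedents. That choosing a Condorcet winner deters coalitions is classical (Moulin (1988), Lemma 10.3), and Moulin (1984) treats plateaus on a line. Non-bossiness originates with Satterthwaite and Sonnenschein (1981). Lemma 3 adapts the monotonicity argument of Muller and Satterthwaite (1977), and is in the spirit of the equivalence results of Barber\`a, Berga and Moreno (2010, 2016). Pairwise monotonicity is related to the pairwise justifiability of Barber\`a, Berga, Moreno and Nicol\`o (2025). Lemma 2 is modelled on the elimination axiom for oriented matroids, and (P3) corresponds to Las Vergnas's condition for their one-element extensions (see Bj\"orner et al.\ (1999)). Maclagan (1999) connects such extensions with the orders of Remark 1. No result of that theory is used here.

Some problems are left open. Theorem 2 does not cover bossy or non-neutral functions. In particular it does not classify the anonymous ones, which need a bias among outcomes to settle a vote of one against one. Theorem 3 does not address functions that are not majoritarian. Finally, the proof of Theorem 1 is an induction on the dimension and does not cover infinite-dimensional lattices.

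\section{Appendix: Proofs}

\begin{proof}[Proof of Claim 1]
Let ${\pr}\in\Dom$. Being continuous, it has a continuous loss $\ell$. By compactness of the upper contour sets, $\ell$ attains a minimum, which we take to be $0$. The projection $I_k$ of the polyhedron $X$ on coordinate $k$ is a closed interval. For $t\in I_k$ put
\[
\ell_k(t)=\min\{\ell(x):x\in X,\ x_k=t\}.
\]
Fix $z\in X$ and let $r=\max_k\ell_k(z_k)$, so that $r\leq\ell(z)$. For each $k$ choose $x^k\in X$ with $x^k_k=z_k$ and $\ell(x^k)\leq r$. By unimodality, the set $\{\ell\leq r\}$ contains $[x,y]$ whenever it contains $x$ and $y$. So it contains the meet and the join of $x^1,\dots,x^m$, and then also $z$, which lies between them. Hence $\ell(z)=r$.

We check that $\ell_k$ is continuous. Let $x$ attain $\ell_k(t)$ and let $t'\in I_k$. Choose $y\in X$ with $y_k=t'$ and put $\delta=|t'-t|$. The point $(y\wedge(x+\delta1_M))\vee(x-\delta1_M)$ satisfies the difference constraints, because $y$ and $x\pm\delta1_M$ do. It satisfies the bounds, because it lies coordinatewise between $x$ and $y$. Its $k$-th coordinate is $t'$ and it is within distance $\delta$ of $x$. Thus $\limsup_{t'\to t}\ell_k(t')\leq\ell_k(t)$. If the lower limit were less than $\ell_k(t)$, the corresponding minimizers would lie in the compact upper contour set of $x$, and a cluster point would contradict the definition of $\ell_k(t)$.

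The segment joining two outcomes lies between them, so $\ell_k$ is quasiconvex. Its zero set is therefore a nonempty compact interval, and it is weakly monotone on each side of that interval. If it were constant and positive on a nondegenerate interval, a minimizer corresponding to the midpoint would be a local but not a global minimum of $\ell$. So $\ell_k$ is strictly monotone on each side, and it extends to a valley on $\R$.

Conversely, a maximum of valleys is continuous and unimodal. If $\ell(z)>0=\ell(x)$, a small move from $z$ towards $x$ lowers every positive term $\ell_k(z_k)$ and leaves the other terms at zero. Hence $z$ is not a local minimum of $\ell$.
\end{proof}

The proofs of Lemmas 1 and 2 use the following notation and facts. Fix a consistent procedure $\sigma$.\medskip

\emph{Votes and directions.} For a vote $u$ and a direction $s$, call $(u,s)$ \emph{positive} if $\sigma(u)=1$, or if $\sigma(u)=0$ and the first nonzero entry of $s$ is $1$. Otherwise call it \emph{negative}. Thus $y$ beats $z$ exactly when $(u_R(y,z),\sgn(y-z))$ is positive. We have:

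(F1) $(u,s)$ is positive if and only if $(-u,-s)$ is negative.

(F2) If $(u,s)$ is positive and $u'\geq u$, then $(u',s)$ is positive.

(F3) Let $u,u'$ have disjoint supports, and likewise $s,s'$. If $(u,s)$ and $(u',s')$ are both positive, or both negative, then so is $(u+u',s+s')$.

Facts (F1) and (F3) follow at once from (P1) and (P3). For (F2) it suffices to show that $\sigma(u)\geq0$ and $u_i<1$ imply $\sigma(u+e_i)=1$. If $u_i=0$, this follows from (P2) and (P3). If $u_i=-1$, then $u+e_i$ and $-e_i$ have disjoint supports and sum $u$, so $\sigma(u+e_i)\leq0$ would give $\sigma(u)=-1$.\medskip

\emph{Feasibility.} A vector $s\in\{-1,0,1\}^M$ is \emph{feasible} at $z\in X$ if $z+\varepsilon s\in X$ for small $\varepsilon>0$. This holds exactly when $s$ satisfies $s_k\leq0$, $s_k\geq0$ or $s_k\leq s_l$, respectively, for each defining inequality of $X$ that is tight at $z$.\medskip

\emph{Local votes.} For a valley $g$ and $a\in\{-1,0,1\}$, let $h(t,a)$ be the sign of $g(t)-g(t+\varepsilon a)$ for small $\varepsilon>0$. Then $h(t,0)=0$. If $g$ vanishes exactly on the interval from $\alpha$ to $\beta$, then $h(t,1)$ equals $1$ for $t<\alpha$, equals $0$ for $\alpha\leq t<\beta$, and equals $-1$ for $t\geq\beta$. The description of $h(t,-1)$ is symmetric. Hence:

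(H1) $\sgn(g(t)-g(t'))\leq h(t,\sgn(t'-t))$ for all $t,t'$.

(H2) $h(t',a)\geq h(t,a)$ for all $t'$ close enough to $t$.

(H3) If $h(t,a)=1$, then $h(t,-a)=-1$.

Given $R$, write the loss of voter $i$ as $\ell_i(x)=\max_k\ell_{ik}(x_k)$ by Claim 1, and let $h_{ik}$ be the function associated with $\ell_{ik}$. Let $K_i(z)=\{k:\ell_{ik}(z_k)=\ell_i(z)\}$ be the nonempty set of her \emph{binding} issues at $z$. For small $\varepsilon>0$, the sign of $\ell_i(z)-\ell_i(z+\varepsilon s)$ is
\begin{equation}\label{local}
U_i(z,s)=\min_{k\in K_i(z)}h_{ik}(z_k,s_k).
\end{equation}
Therefore a direction $s$ is winning at $z$ if and only if it is feasible at $z$ and $(U(z,s),s)$ is positive.

\begin{proof}[Proof of Lemma 1]
(i) Put $s=\sgn(y-z)$. If $x_k-x_l\leq c$ is tight at $z$, then $y_k-z_k\leq y_l-z_l$, so $s_k\leq s_l$. Tight bounds are treated likewise. Thus $s$ is feasible at $z$. For every $k\in K_i(z)$, (H1) gives
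\[
\sgn(\ell_i(z)-\ell_i(y))\leq\sgn(\ell_{ik}(z_k)-\ell_{ik}(y_k))\leq h_{ik}(z_k,s_k).
\]
Hence $u_R(y,z)\leq U(z,s)$, and (F2) applies.

(ii) Let $s$ be winning at $z$, and let $z'\in X$ be close to $z$. Every inequality that is tight at $z'$ is tight at $z$, so $s$ is feasible at $z'$. By continuity $K_i(z')\subseteq K_i(z)$ for all $i$. Together with (H2) this gives $U(z',s)\geq U(z,s)$, and (F2) applies again.
\end{proof}

\begin{proof}[Proof of Lemma 2]
We omit $z$ from the notation. Put $b=s-p$. Then $b\neq0$, $s=p+b$ and $s'=p'-b$.

First, $p$ is feasible. Conditions of the form $s_k\leq0$ or $s_k\geq0$ clearly pass to $p$. Suppose that a tight inequality requires $s_k\leq s_l$ and $s'_k\leq s'_l$. If $p_k=1$, then $s_k=1$ and $s'_k\geq0$. Hence $s_l=1$ and $s'_l\geq0$, so $p_l=1$. In the same way $p_l=-1$ implies $p_k=-1$. Thus $p_k\leq p_l$. By symmetry, $p'$ is feasible too.

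Suppose that neither $p$ nor $p'$ is a winning direction, and put
\[
v=U(s)-U(p),\qquad v'=U(s')-U(p').
\]
If $U_i(p)=-1$, then some binding issue $k$ has $h_{ik}(p_k)=-1$. There $p_k\neq0$, so $s_k=p_k$ and $U_i(s)=-1$. If $U_i(p)=1$, then $p_k\neq0$ on all binding issues, so $U_i(s)=1$. Consequently $v$ is a vote whose support is disjoint from that of $U(p)$.

It follows that $(v,b)$ is positive. Indeed, if $p=0$ it equals $(U(s),s)$. If $p\neq0$, then $(U(p),p)$ is negative while its sum with $(v,b)$ is the positive pair $(U(s),s)$, so (F3) applies. Symmetrically, $(v',-b)$ is positive.

Now let $v_i=1$, that is, $U_i(s)=1$ and $U_i(p)=0$. By \eqref{local}, $h_{ik}(s_k)=1$ for every $k\in K_i$, and some $j\in K_i$ lies in $J$. By (H3), $h_{ij}(s'_j)=-1$, so $U_i(s')=-1$. For every $k\in K_i$ we have $s_k\neq0$, and hence $p'_k\in\{0,s_k\}$. Since $p'_j=0$, this gives $U_i(p')=0$. Thus $v'_i=-1$. Symmetrically, $v'_i=1$ implies $v_i=-1$.

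Therefore $v\leq-v'$. By (F2) the pair $(-v',b)$ is positive, so by (F1) the pair $(v',-b)$ is negative. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma 3]
Let $f$ be pairwise monotonic. Suppose that a coalition changes the outcome from $z=f(R)$ to $y=f(R')$ and that all its members strictly prefer $y$ at $R$. Then $u_{R'}(y,z)\leq u_R(y,z)$, which is impossible. So $f$ is coalitionally strategy-proof. Under the hypothesis of Definition 2(e) the two votes are equal, so $f$ is also non-bossy.

Conversely, let $f$ be strategy-proof and non-bossy. Say that $z$ \emph{does not fall} from $\pr$ to $\pr''$ if, for all $x$, $x\pr''z$ implies $x\pr z$ and $x\succ''z$ implies $x\succ z$. Suppose that the outcome is $z$, that voter $i$ changes her report from $\pr$ to such a $\pr''$, and that the new outcome is $x$. Strategy-proofness gives $x\pr''z$ and $z\pr x$. As $z$ does not fall, $x\sim z$ and $x\sim''z$. Hence $x=z$ by non-bossiness. Changing one voter at a time, we conclude that an outcome which falls for nobody remains chosen.

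Suppose now that $f(R)=z\neq y=f(R')$ and $u_{R'}(y,z)\leq u_R(y,z)$. We construct a profile $R''$ such that $z$ does not fall from $R$ to $R''$ and $y$ does not fall from $R'$ to $R''$. This gives the contradiction $z=f(R'')=y$. There are three cases for voter $i$.

If $y\pr_i z$ and $z\pr'_i y$, give her the loss $\max_k g_k(x_k)$, where $g_k$ is the distance from the interval with endpoints $y_k,z_k$. Her set of best outcomes is then $[y,z]$. By unimodality, every element of it is at least as good as $z$ under $\pr_i$ and at least as good as $y$ under $\pr'_i$, as required.

If $z\succ_i y$, then also $z\succ'_i y$. Let $\ell'$ be a loss for $\pr'_i$ as in Claim 1, and put
\[
\ell''(x)=\max\{\ell'(x)-\ell'(z),\ \delta\|x-z\|\},
\]
with $\delta>0$ so small that $\ell''(y)=\ell'(y)-\ell'(z)$. Each function $\max\{\ell'_k(t)-\ell'(z),\delta|t-z_k|\}$ is a valley that vanishes only at $z_k$. So $\ell''$ defines a member of $\Dom$ with unique top $z$, and $z$ does not fall. Since $\ell'(x)-\ell'(y)\leq\ell''(x)-\ell''(y)$ for all $x$, neither does $y$.

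In the remaining case $y\succ'_i z$, and then also $y\succ_i z$. It is symmetric to the second case.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Fix $R$, and suppose first that $X$ is compact. For $0\leq j\leq m$, a \emph{$j$-section} is a nonempty subset of $X$ obtained by fixing the coordinates $j+1,\dots,m$. A \emph{winner} of a section is a point of it that beats all its other points. There is at most one. By Lemma 1(i), a point $z$ is the winner of its $j$-section if and only if no direction supported in $\{1,\dots,j\}$ is winning at $z$. We show by induction on $j$ that every $j$-section has a winner. For $j=0$ the sections are singletons.

Let $Y$ be a $j$-section with $j\geq1$. Its projection $I$ on coordinate $j$ is a compact interval. For $t\in I$, let $z(t)$ be the winner of the $(j-1)$-section $\{y\in Y:y_j=t\}$.

The map $z(\cdot)$ is continuous. Indeed, let $t_q\to t$ and $z(t_q)\to z^*$. If a direction supported in $\{1,\dots,j-1\}$ were winning at $z^*$, then by Lemma 1(ii) it would be winning at $z(t_q)$ for large $q$, which is impossible. So $z^*=z(t)$, and continuity follows from compactness.

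Let $T^+$ (respectively $T^-$) be the set of $t\in I$ such that some direction $s$ supported in $\{1,\dots,j\}$, with $s_j=1$ (respectively $s_j=-1$), is winning at $z(t)$. Both sets are open in $I$ by Lemma 1(ii). They are disjoint, for otherwise Lemma 2 would give a winning direction at some $z(t)$ supported in $\{1,\dots,j-1\}$. By feasibility, $\max I\notin T^+$ and $\min I\notin T^-$. Since $I$ is connected, some $t\in I$ belongs to neither set. Then $z(t)$ is the winner of $Y$. This completes the induction, and the case $j=m$ gives a Condorcet winner.

If $X$ is not compact, choose $x^0\in X$ and a compact box $Q$ whose interior contains every voter's upper contour set at $x^0$. Then $X\cap Q$ is a compact outcome lattice, and the restricted preferences are regular and unimodal by Claim 1. Let $z$ be their Condorcet winner. Since $x^0$ does not beat $z$, (P2) shows that some voter weakly prefers $z$ to $x^0$. So $z$ is interior to $Q$, and the same directions are winning at $z$ in $X$ as in $X\cap Q$, namely none. By Lemma 1(i), $z$ is the Condorcet winner in $X$.

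Efficiency of $f_\sigma$ follows from (P2). If $f_\sigma(R)=z\neq y=f_\sigma(R')$, then $y$ beats $z$ at $R'$ but not at $R$, so (F2) excludes $u_{R'}(y,z)\leq u_R(y,z)$. Thus $f_\sigma$ is pairwise monotonic, and Lemma 3 gives the remaining properties.
\end{proof}

\begin{proof}[Proof of Corollary 1]
Apply Theorem 1 to simple majority. The resulting relation of beating does not depend on the names of the voters. An outcome that is the unique top of more than half of the voters beats every other outcome.
\end{proof}

\begin{proof}[Proof of Lemma 4]
Suppose that (P3) fails. Since $\sigma$ is tie-free, there are votes $u,v$ with disjoint supports such that
\[
\sigma(u)=\sigma(v)=\sigma(-u-v)=1.
\]
Let $Q=[0,1]^m$. Let the loss of each voter be the distance from a face of $Q$, as follows.
\[
\begin{array}{l|ccccc}
\text{voter} & u_i=1 & u_i=-1 & v_i=1 & v_i=-1 & u_i=v_i=0\\ \hline
\text{face} & x_1=1 & x_1=0 & x_1=x_2=1 & x_2=0 & Q\\
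\text{loss on }Q & 1-x_1 & x_1 & 1-\min\{x_1,x_2\} & x_2 & 0
\end{array}
\]
By Claim 1 this is a profile $R\in\Dom^N$. Let $z$ be as in the hypothesis. Truncating the coordinates of $z$ to $[0,1]$ harms nobody, so by (P2) it leaves everybody indifferent. We may therefore assume that $z\in Q$.

If $z_2<z_1$, raising the second coordinate to $z_1$ obtains the vote $v$. If $0<z_1\leq z_2$, setting the first two coordinates to $0$ obtains the vote $-u-v$. Finally, let $z_1=0$. If some voter has $v_i=-1$, then $z_2=0$ by (P2). Whether or not there is such a voter, setting the first two coordinates to $(1,0)$ then obtains the vote $u$. Each case contradicts the choice of $z$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
(i) In view of Theorem 1, only neutrality needs proof. Let $z=f_\sigma(R)$, $z'=f_\sigma(\pi R)$ and $u=u_{\pi R}(z',\pi z)=u_R(\pi^{-1}z',z)$. The first expression gives $\sigma(u)\geq0$ and the second gives $\sigma(u)\leq0$. As $\sigma$ is tie-free, $u=0$.

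(ii) By Lemma 3, $f$ is pairwise monotonic. Call a vote \emph{contested} if it has both a positive and a negative entry. For nonempty $J\subseteq M$, say that a contested vote $u$ is \emph{resisted on $J$} if $u=u_R(y,f(R))$ for some $R$ and some $y$ that differs from $f(R)$ exactly in the coordinates in $J$.\smallskip

\emph{Step 1: $u$ and $-u$ are not both resisted on the same $J$.} Let $R$ and $y$ witness that $u$ is resisted on $J$, and put $z=f(R)$. Pick a voter $i$ with $u_i=-1$ and replace her loss by the distance from $z$. The vote is unchanged, and by strategy-proofness so is the outcome. We may thus assume that $z$ is her unique top at $R$. Neutrality then gives the exact equality $f(\pi R)=\pi z$ for every relabelling $\pi$.

Any ordered pair of outcomes that differ exactly on $J$ is the image of $(y,z)$ under some relabelling. Hence, for \emph{every} such pair $(y',z')$, there is a profile at which $z'$ is chosen and the vote of $y'$ against $z'$ is $u$. If $-u$ were also resisted on $J$, this statement for $-u$ and the pair $(z,y)$ would give a profile $R'$ with $f(R')=y$ and $u_{R'}(y,z)=u$. That contradicts pairwise monotonicity.\smallskip

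\emph{Step 2: one of $u,-u$ is resisted on every $J$, and the other on none.} Fix $k\in M$. Let the loss of voter $i$ be the distance from $e_k$ if $u_i=1$, from $-e_k$ if $u_i=-1$, and from the cube $[-1,1]^m$ if $u_i=0$. Let $x$ be the chosen outcome, and let $\tau$ be $x_k$ truncated to $[-1,1]$. Everybody weakly prefers $\tau e_k$ to $x$, so by efficiency the two are Pareto indifferent. In particular $x$ lies in the cube, $\|x-e_k\|=1-\tau$ and $\|x+e_k\|=1+\tau$.

If $|\tau|<1$, the votes of $e_k$ and $-e_k$ against $x$ are $u$ and $-u$. Both outcomes differ from $x$ on the same set of coordinates, contrary to Step 1. So $x=\pm e_k$. If $x=-e_k$, then for every $J$ containing $k$ the vote of $x+1_J$ against $x$ is $u$. If $x=e_k$, then for every such $J$ the vote of $x-1_J$ against $x$ is $-u$.

Thus, for each $k$, one of $u,-u$ is resisted on all sets containing $k$, including $M$. By Step 1 applied to $M$, it is the same one for all $k$. That vote is resisted on every $J$, and by Step 1 its opposite is resisted on none.\smallskip

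\emph{Step 3: the procedure.} For contested $u$, put $\sigma(u)=-1$ if $u$ is resisted and $\sigma(u)=1$ otherwise. For all other votes define $\sigma$ by (P1) and (P2). By Step 2, $\sigma$ is a tie-free procedure. By its definition and by efficiency,
\begin{equation}\label{unbeaten}
\sigma(u_R(y,f(R)))\leq0\quad\text{for all }R\text{ and }y.
\end{equation}
By Lemma 4, $\sigma$ is consistent. Take $y=f_\sigma(R)$ in \eqref{unbeaten}. The opposite inequality also holds for that $y$, so $u_R(f_\sigma(R),f(R))=0$, as claimed.

Any tie-free consistent procedure that represents $f$ in this way satisfies \eqref{unbeaten}. It must therefore take the value $-1$ on every resisted vote. By Step 2, (P1) and (P2), it equals $\sigma$.
\end{proof}

The last proof uses the following result.\medskip

\textbf{Hanner's Theorem} (Hanner (1956)). \emph{Let $K\subseteq\R^m$ be compact and convex with nonempty interior. If every four pairwise intersecting translates of $K$ have a common point, then $K$ is a parallelepiped.}

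\begin{proof}[Proof of Theorem 3]
Corollary 1 gives $(iii)\Rightarrow(ii)$, and $(ii)\Rightarrow(i)$ is trivial. Let $f$ be as in $(i)$. By translation invariance, every point is the top of some member of $D$. Hence no outcome is strictly preferred to $f(R)$ by more than half of the voters, since they could obtain it by reporting it as their top.

Let $\mathcal K$ be the family of upper contour sets of members of $D$. We first show that any four pairwise intersecting members of $\mathcal K$ have a common point. Suppose not. Let $q\in\{3,4\}$ be the smallest size of a pairwise intersecting family $C_1,\dots,C_q\in\mathcal K$ with empty intersection.

Consider all choices of $(a_i,\lambda_i)\in\R^m\times[0,1]$ for which the sets $a_i+\lambda_iC_i$ intersect pairwise and satisfy $a_i+\lambda_iC_i\subseteq C_i$. They form a nonempty compact set. Take one that minimizes $\sum_i\lambda_i$. The new sets still have empty intersection. None is a singleton, because a singleton meeting all the others would be a common point. So all $\lambda_i$ are positive and the new sets belong to $\mathcal K$. Rename them $C_i=\{\ell_i\leq r_i\}$, where $\ell_i$ is a continuous loss for a member of $D$. By regularity and uniqueness of the top, the open set $\{\ell_i<r_i\}$ is dense in $C_i$. We claim that
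\begin{equation}\label{touch}
C_j\cap\{\ell_i<r_i\}=\varnothing\quad\text{for all }i\neq j.
\end{equation}
Otherwise some $y\in C_j$ is interior to $C_i$. By minimality of $q$, there is a point $p\in\bigcap_{h\neq j}C_h$. Contract $C_i$ towards $p$ by a ratio slightly below $1$. By convexity the result is contained in $C_i$. It still contains $p$ and $y$, so it meets all the other sets. This contradicts the minimality of $\sum_i\lambda_i$.

Let $(n-1)/2$ voters have the loss $\ell_1$. Distribute $\ell_2,\dots,\ell_q$ among the other $(n+1)/2\geq3$ voters, using each at least once. Let $z$ be the chosen outcome, and put $d_i=\ell_i(z)-r_i$. Fix $j\geq2$. By \eqref{touch}, $d_1$ and $d_j$ cannot both be nonpositive unless both vanish. Nor can they both be nonnegative unless both vanish. For if, say, $d_1>0$ and $d_j\geq0$, density gives a point near $C_1\cap C_j$ at which $\ell_1<\ell_1(z)$ and $\ell_j<r_j\leq\ell_j(z)$. The voters with losses $\ell_1$ and $\ell_j$, who form a majority, would all prefer it to $z$. The case $d_1\geq0$, $d_j>0$ is symmetric. Hence $\sgn d_j=-\sgn d_1$ for all $j\geq2$.

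If $d_1=0$, then $z$ lies in all the sets $C_i$. If $d_1>0$, then $z$ violates \eqref{touch} for the indices $2$ and $3$. If $d_1<0$, the $(n+1)/2$ voters with losses $\ell_2,\dots,\ell_q$ all prefer any point of the nonempty set $C_2\cap\dots\cap C_q$ to $z$. Each case is impossible, so the four-set property holds.

Any member $K$ of $\mathcal K$ that is not a singleton has nonempty interior, and its translates belong to $\mathcal K$. By Hanner's Theorem, $K$ is a parallelepiped. Choose a basis in whose coordinates $K$ is a cube with sides parallel to the axes. By invariance, all such cubes belong to $\mathcal K$.

Finally, let $C\in\mathcal K$, $x,y\in C$ and $z\in[x,y]$. The points $x$ and $y$ lie in opposite closed orthants with vertex $z$. Hence there are two cubes in $\mathcal K$, one containing $x$ and the other $y$, whose only common point is $z$. These cubes and $C$ intersect pairwise, so $z\in C$. Taking for $C$ the upper contour set of the worse of $x$ and $y$, we see that every member of $D$ is unimodal.
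\end{proof}

\end{document}
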